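# The Price of Directional Feedback in Online Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Under directional feedback, a learner that predicts one of $K$ ordered labels is told only whether its prediction was too low. Manwani, Elamparithy and Taneja (2025) reported experiments in which this bit was about as useful as the label itself. We determine when this holds on arbitrary data.

It holds for the absolute error. For every $K\ge5$, an explicit algorithm competes with $N$ experts over $T$ rounds with regret at most $(K-1)\sqrt{T\ln N/2}$. This is the optimal full information bound, including its constant. For every hypothesis class, directional feedback costs at most a factor $\mathcal O(\log^{3/2}T)$.

It fails for every nonlinear distance loss, but the cost is limited however large $K$ is. Every bounded ordinal loss admits regret $\mathcal O(T^{3/4}\ln^{1/4}N)$, and this is tight. For the zero-one loss the rate is $T^{2/3}\ln^{1/3}N$. If correct predictions are also announced, the price relative to full information is $\tilde\Theta(K^{1/4})$, compared with $\tilde\Theta(K^{1/2})$ for bandit feedback.

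## 1 Introduction

In ordinal regression the label is a position on an ordered scale, such as a rating, a severity grade or an age group. An annotator who cannot name the exact position can often still say whether a proposed value is too low. Manwani et al. (2025) call this answer **directional feedback**. They give an online algorithm for it, DFORD, and conclude from experiments that it can replace exact labels.

Their $\mathcal O(\log T)$ regret bound does not settle this question. It concerns a nonnegative surrogate loss with zero margin, which vanishes on every example when the weights and free thresholds are zero. It therefore places no limit on prediction error.

This paper studies the loss of the labels actually predicted and makes no assumption on the data. Our contributions are the following.

- For the absolute error and $K\ge5$, directional feedback attains the optimal full information regret, including the leading constant (Theorem 1).
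- For the absolute error and **every** hypothesis class, the two minimax regrets differ by a factor $\mathcal O(\log^{3/2}T)$, independently of $K$ (Theorem 2).
- Every bounded ordinal loss can be learned at a rate that does not depend on $K$ (Theorem 3). Among distance losses, only the absolute error keeps the $\sqrt T$ rate (Theorem 4).
- We find the minimax regret, up to absolute constants, for the zero-one loss and for accuracy within a tolerance (Theorem 5).
- When the answer can also be "correct", the price for the zero-one loss is of order $(K/\ln K)^{1/4}$ at long horizons (Theorem 6).

## 2 Related Work

### 2.1 Ordinal Regression and Threshold Feedback

PRank (Crammer and Singer, 2001) learns a threshold model from exact labels. DFORD adds a fixed amount of exploration and importance weighting to it.

Contextual search uses higher/lower feedback with real-valued predictions (Liu et al., 2021; Sakaue, 2026). There the feedback is a subgradient of the absolute error, so full information methods apply. This remains possible on a discrete scale if equality is reported, as in the inventory method of Huh and Rusmevichientong (2009). With a single bit, a correct prediction looks the same as one that is far too high.

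Lugosi et al. (2017) show that censoring costs only logarithmic factors in the adversarial newsvendor problem. Their learner sees the exact demand after over-ordering. Okoroafor et al. (2023) estimate an empirical distribution function from one threshold query per sample. We borrow their idea of querying at quantiles of the current weights.

### 2.2 Online Learning Under Partial Feedback

The case $K=2$ is apple tasting (Helmbold et al., 2000), for which Theorems 1 and 2 are known up to constants (Raman et al., 2024).

For fixed $K$, our problems are finite partial monitoring games. The classification of Bartók et al. (2014) gives their exponent of $T$, and Balagopalan et al. (2026) study contextual versions of such games. These general results have game-dependent constants and do not determine the dependence on $K$. Under bandit feedback that dependence is known: the price for the zero-one loss is $\tilde\Theta(\sqrt K)$ (Daniely and Helbertal, 2013; Erez et al., 2024).

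Several of our tools are standard. Lemma 1 is the analysis of EXP4 (Auer et al., 2002), in the form used for exploration by optimisation (Lattimore and Szepesvári, 2020). Lemma 2 is a planted expert argument (compare Chase et al., 2025), and the rarely recommended label in Theorem 6 adapts an idea of Erez et al. (2024). Theorem 2 combines sequential covers (Ben-David et al., 2009; Rakhlin et al., 2010), information-theoretic regret analysis (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019) and chaining of information (Asadi et al., 2018). The new ingredients are the sampling rules, the estimators and the hard distributions.

## 3 Preliminaries

**Online Learning Setting.** Let $K\ge2$ and let $\mathcal H\subseteq[K]^{\mathcal X}$ be nonempty. An arbitrary sequence $(x_t,y_t)_{t\le T}$ is fixed in advance. In round $t$ the learner sees $x_t$, predicts a possibly random $a_t\in[K]$ and receives feedback. Its regret is
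$$\mathbb E\sum_{t=1}^T\ell(a_t,y_t)-\min_{h\in\mathcal H}\sum_{t=1}^T\ell(h(x_t),y_t).$$

**Feedback.** For a label $y$ and an integer $k$, put $z_k=\mathbb I[k<y]$ and $s_k=2z_k-1$. After predicting $a$, the learner receives one of the following.

- *Binary* directional feedback is $z_a$. This is the feedback of Manwani et al.
- *Ternary* directional feedback is $\operatorname{sign}(y-a)\in\{-1,0,1\}$.
- *Full information* is $y$.

The minimax regrets satisfy $\mathcal R^{\rm full}\le\mathcal R^{\rm ter}\le\mathcal R^{\rm bin}$.

**Experts.** We write $\mathcal R(\ell,\mathcal H)$ for a given class, and $\mathcal R(\ell,N)$ for $N\ge2$ experts whose advice $h_t\in[K]$ is arbitrary. The latter is the worst case over classes of size $N$. Throughout, $L=\ln N$ and $n=K-1$.

Upper bounds hold for all $N$ and $T$. Lower bounds assume
$$C_0\ln(2T)\le L\le T \tag{1}$$
for a large absolute constant $C_0$. The symbols $\mathcal O$, $\Omega$ and $\asymp$ hide absolute constants unless we say otherwise.

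**Loss Functions.** The *absolute error* is $\ell^A(a,y)=|a-y|$. An *ordinal loss* takes values in $[0,1]$, and $\ell(a,\cdot)$ is nonincreasing up to $a$ and nondecreasing from $a$ on. We consider two families of ordinal losses.

- A *distance loss* is $\varphi(|a-y|)$, where $0=\varphi(0)<\varphi(1)\le\dots\le\varphi(n)\le1$.
- The *tolerance loss* is $\ell_r(a,y)=\mathbb I[|a-y|>r]$ for an integer $r\ge0$. Thus $\ell_0$ is the zero-one loss.

## 4 Directional Feedback and the Cost of Exploration

### 4.1 Exponential Weights With Estimated Gains

Our explicit algorithms share one outer loop. For a distribution $p$ on $[K]$ and a function $G:[K]\to\mathbb R$, let $\Psi(G)=\eta^{-1}\ln\mathbb E_pe^{\eta G}$.

> **Algorithm 1.** Input: $\eta>0$ and a rule for sampling and estimation. Set $W(h)=1/N$. In each round:
>
> 1. Compute $p(k)=\sum_{h:h_t=k}W(h)$ for $k\in[K]$.
> 2. Sample a prediction by the rule and observe the feedback.
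> 3. Form the rule's gain estimate $G:[K]\to\mathbb R$.
> 4. Multiply each $W(h)$ by $\exp(\eta G(h_t)-\eta\Psi(G))$.

**Lemma 1.** *Suppose that for all $p$ and all $b,y\in[K]$,*
$$\mathbb E\big[\ell(a,y)-\ell(b,y)-G(b)+\Psi(G)\big]\le c, \tag{2}$$
*where the expectation is over the rule's randomness. Then Algorithm 1 has regret at most $L/\eta+cT$.*

### 4.2 Limits of Exploration

A *hard instance* consists of a distribution $p$ on at most $6T$ labels, a label distribution $\nu_b$ for each $b$ in its support, and a reference label distribution $\nu$. We require that $b$ minimizes the expected loss under $\nu_b$.

Let $\mathrm{kl}(a,b)$ be the relative entropy of the feedback to prediction $a$ under $\nu_b$ with respect to that under $\nu$. We also require $\mathrm{kl}(a,b)\le1$. Define
$$\Delta(a)=\mathbb E_{b\sim p}\mathbb E_{y\sim\nu_b}[\ell(a,y)-\ell(b,y)],\qquad I(a)=\mathbb E_{b\sim p}\,\mathrm{kl}(a,b).$$

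**Lemma 2.** *Assume (1), and let $\ell$ take values in $[0,1]$. Suppose a hard instance has $\Delta(a)\ge\max\{\alpha,\beta I(a)\}$ for all $a$, where $\alpha,\beta>0$. Then*
$$\mathcal R(\ell,N)\ge\tfrac18\min\{\alpha T,\beta L\}-\zeta,\qquad \zeta=T\sqrt{6T}\,N^{-1/4}.$$

Enlarging $C_0$ makes $\zeta$ smaller than any prescribed absolute constant. We absorb it without further comment.

## 5 Absolute Error: Matching Full Information

With full information, one rounds the mean of $p$ at random to a neighbouring label $j-1$ or $j$. The update then needs $s_{j-1}$, which gives the slope of the loss between these labels. Binary feedback hides $s_{j-1}$ whenever $j$ is predicted, and importance weighting alone has unbounded variance. We split the update into two monotone pieces and estimate one from each prediction.

> **Algorithm 2 (rule for the absolute error).** Write $\mathbb E_pb=j-\varepsilon$, with $j\in[K]$ and $0\le\varepsilon<1$. Let $w=\varepsilon/\mathbb E_p(j-b)_+$, or $w=0$ if $\varepsilon=0$. Put
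> $$g(b)=w(j-b)_+,\qquad u(b)=b-j+g(b),\qquad\rho=g(1).$$
> Predict $j-1$ with probability $q$ and $j$ otherwise. After predicting $a$, use $G=G_a$, defined as follows.
>
> **Case A: $\rho\le n\varepsilon$.** Set $q=\varepsilon$ and $\theta=n(1-\varepsilon)/(n-\rho)$. Let
> $$G_j(b)=\frac{\theta u(b)}{1-q}\,s_j,\qquad G_{j-1}(b)=\frac{b-j+\varepsilon-\theta u(b)}{q}\,s_{j-1}.$$
>
> **Case B: $\rho>n\varepsilon$.** Set $v=\max\{\eta n,\operatorname{arsinh}(\eta\rho/\varepsilon)\}$ and $q=\eta\rho/v$. Let
> $$G_j(b)=\frac{u(b)}{1-q}\,s_j,\qquad G_{j-1}(b)=\Big(1-\frac{g(b)}q\Big)s_{j-1}.$$

A round takes $\mathcal O(N+K)$ operations. The prediction is always within one label of the weighted mean.

**Theorem 1.** *For a suitable $\eta$, Algorithm 1 with this rule shows that*
$$\mathcal R^{\rm bin}(\ell^A,N)\le\begin{cases}(K-1)\sqrt{TL/2},&K\ge5,\\[2pt] \sqrt{2(K-1)TL},&K\le4.\end{cases}$$
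*Consequently, for every $K\ge5$,*
$$\lim_{N\to\infty}\limsup_{T\to\infty}\frac{\mathcal R^{\rm bin}(\ell^A,N)}{\mathcal R^{\rm full}(\ell^A,N)}=1.$$

For $K\le4$ the limiting ratio is at most $2$, and we make no optimality claim for the constant.

Theorem 1 compares the hardest classes of a given size. The next result compares the two kinds of feedback on each individual class, finite or infinite.

**Theorem 2.** *For every $\mathcal X$, $K$, $T$ and $\mathcal H$,*
$$\mathcal R^{\rm bin}(\ell^A,\mathcal H)\le\mathcal O\big(\ln^{3/2}(2T)\big)\,\mathcal R^{\rm full}(\ell^A,\mathcal H).$$

## 6 General Ordinal Losses

Other losses require predictions made only to gain information, which we call *probes*. Probing every label would cost a power of $K$. We group labels into cells of small weight, probe only at positions determined by the cell boundaries, and resolve the remaining uncertainty optimistically.

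**Theorem 3.** *For every ordinal loss,*
$$\mathcal R^{\rm bin}(\ell,N)\le\min\big\{85\,T^{3/4}L^{1/4},\ 20\,K^{1/3}T^{2/3}L^{1/3}\big\}.$$

**Theorem 4.** *Fix a distance loss whose function $\varphi$ is not linear. Under (1), for all sufficiently large $T$,*
$$\mathcal R^{\rm bin}(\ell,N)\asymp T^{2/3}L^{1/3},$$
*with constants depending on $\varphi$ and $K$.*

Full information gives $\mathcal O(\sqrt{TL})$ for every loss in $[0,1]$. Hence, among distance losses, binary feedback matches full information exactly for the multiples of the absolute error.

**Theorem 5.** *Under (1), for every $r\ge0$ and $K\ge3r+3$,*
$$\mathcal R^{\rm bin}(\ell_r,N)\asymp\min\big\{(r+1)^{1/3}T^{2/3}L^{1/3},\ T^{3/4}L^{1/4}\big\}.$$

Taking $r=0$ shows that, for the zero-one loss, any number of labels is as easy as three, up to a constant. Taking $r$ proportional to $K$ shows that Theorem 3 is tight.

### 6.1 When Correct Predictions Are Announced

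**Theorem 6.** *Under (1), for every $K\ge2$,*
$$\mathcal R^{\rm ter}(\ell_0,N)\asymp\min\Big\{\Big(\frac K{\ln K}\Big)^{1/4}\sqrt{TL},\ T^{2/3}L^{1/3}\Big\}.$$

Some lower bound on $N$ is necessary here, since even bandit feedback allows regret $\tilde{\mathcal O}(N+\sqrt T)$ (Erez et al., 2024).

**Corollary 1.** *For every class $\mathcal H$,*
$$\mathcal R^{\rm ter}(\ell_0,\mathcal H)\le\mathcal O\big((K/\ln K)^{1/4}\sqrt{\ln(KT)}\big)\,\mathcal R^{\rm full}(\ell_0,\mathcal H).$$
*For every $K$, some class and horizon have ratio $\Omega((K/\ln K)^{1/4})$.*

## 7 Conclusion

The value of directional feedback depends on how errors are scored. For the absolute error, the metric used by Manwani et al., one bit per round is essentially as good as the label. For the zero-one and tolerance losses there is a price, which we have determined up to constants.

These results concern information. Like exponential weights with full labels, our algorithms enumerate the class, and the proof of Theorem 2 is nonconstructive. We have not determined the best logarithmic factor in that theorem.

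## A Missing Proofs

### A.1 Proof of Lemma 1

The weights always sum to one. Thus $\ln W(h)$ starts at $-L$ and stays nonpositive. The increments $G(h_t)-\Psi(G)$ therefore sum to at most $L/\eta$. Add (2) over the rounds with $b=h_t$. $\square$

### A.2 Proof of Lemma 2

Draw all advice independently from $p$. Choose an expert $h^*$ uniformly, put $b_t=h^*_t$, and draw $y_t\sim\nu_{b_t}$. It suffices to bound the expected regret of a deterministic learner against $h^*$.

Let $Q$ be the process in which labels are instead drawn independently from $\nu$. Let $\Lambda_t(h)$ be the likelihood ratio of the first $t$ rounds of observations, given $h^*=h$, with respect to $Q$. Define
$$\tau_h=\inf\{t:\Lambda_t(h)\ge\sqrt N\},\qquad \tau=\tau_{h^*},\qquad M_t(h)=\frac{\Lambda_{t-1}(h)\,\mathbb I[\tau_h\ge t]}N.$$
Then $M_t(h)\le N^{-1/2}$ and $\mathbb E_Q\sum_hM_t(h)\le1$.

The advice in round $t$ is independent across experts and independent of $M_t$. Hence
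$$X_b=\sum_hM_t(h)\big(\mathbb I[h_t=b]-p(b)\big)\quad\text{satisfies}\quad \mathbb E_QX_b^2\le p(b)N^{-1/2}.$$
Take any function $f(a,b)\in[0,1]$ and let $\bar f(a)=\mathbb E_pf(a,b)$. A change of measure and Cauchy–Schwarz give
$$\Big|\mathbb E\,\mathbb I[\tau\ge t]\big(f(a_t,b_t)-\bar f(a_t)\big)\Big|=\Big|\mathbb E_Q\sum_bf(a_t,b)X_b\Big|\le N^{-1/4}\sum_b\sqrt{p(b)}\le\frac\zeta T. \tag{3}$$

Apply (3) to $f(a,b)=\mathbb E_{\nu_b}[\ell(a,y)-\ell(b,y)]$, which is nonnegative by assumption. The regret is then at least $S-\zeta$, where
$$S=\sum_t\mathbb E\,\mathbb I[\tau\ge t]\Delta(a_t).$$

If $\Pr(\tau\le T)\le1/2$, then $S\ge\alpha T/2$.

Otherwise, let $\Lambda=\Lambda_{\tau\wedge T}(h^*)$. The negative part of $\ln\Lambda$ has mean at most $1/e$, by a change of measure and the bound $x\ln(1/x)\le1/e$. Applying (3) to $f=\mathrm{kl}$ gives
$$\frac L4-\frac1e\le\mathbb E\ln\Lambda=\sum_t\mathbb E\,\mathbb I[\tau\ge t]\,\mathrm{kl}(a_t,b_t)\le\frac S\beta+\zeta.$$
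For large $C_0$ we have $L\ge11$ and $\zeta\le1$, so $S\ge\beta L/8$. $\square$

### A.3 Proof of Theorem 1

Since $\mathbb E_p(j-b)_+\ge\varepsilon$, we have $w\in[0,1]$. Also $\mathbb E_pg=\varepsilon$ and $\mathbb E_pu=0$. The increments of $u$ lie in $[0,1]$, and its range has length $n-\rho$.

**Proposition 1.** *For all $b,y\in[K]$,*
$$|j-y|-|b-y|\le u(b)s_j-g(b)s_{j-1}, \tag{4}$$
$$|j-y|-|b-y|\le(b-j)s_{j-1}. \tag{5}$$

*Proof.* We have $|k-y|-|k+1-y|=s_k$, and $s_k$ is nonincreasing in $k$.

If $b\ge j$, the left side is at most $(b-j)s_j\le(b-j)s_{j-1}$, and $g(b)=0$. This gives both claims.

If $b<j$, the left side is at most
$$-(j-b)s_{j-1}\le-(j-b)\big((1-w)s_j+ws_{j-1}\big),$$
which again gives both claims. $\square$

Put $\mu=\max\{1/2,n/8\}$. We verify (2) with $c=\eta n\mu$. In both cases, the expected loss of the rule is $|j-y|+qs_{j-1}$.

**Case A.** Here $0<\theta\le1$. Adding $\theta$ times (4) to $1-\theta$ times (5) gives
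$$\mathbb E|a-y|-|b-y|\le\mathbb EG(b). \tag{6}$$
Each estimate that occurs with positive probability is monotone and has mean zero under $p$. The lengths of their ranges are
$$\frac{\theta(n-\rho)}{1-\varepsilon}=n\qquad\text{and}\qquad\frac{n-\theta(n-\rho)}{\varepsilon}=n.$$
Hoeffding's lemma gives $\Psi(G)\le\eta n^2/8\le\eta n\mu$.

**Case B.** Here $\varepsilon>0$ and $0<q\le\rho/n\le1$. If $q=1$, then $\rho=n$ and $u\equiv0$, and the terms involving $G_j$ are omitted. Inequality (6) follows from (4). By Hoeffding's lemma,
$$(1-q)\Psi(G_j)\le\frac{\eta(n-\rho)^2}{8(1-q)}\le\frac{\eta n(n-\rho)}8\le\eta(n-\rho)\mu. \tag{7}$$

The function $g/\rho$ takes values in $[0,1]$ and has mean $\pi=\varepsilon/\rho<1/n$. Write $s=s_{j-1}$. Since $\eta G_{j-1}=\eta s-vs\,g/\rho$, convexity gives
$$\eta\Psi(G_{j-1})\le\eta s+\ln\big(1+\pi(e^{-vs}-1)\big).$$
By the definition of $v$, we have $\pi\ge\eta/\sinh v$. There are three possibilities.

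1. If $s=1$, the right side is at most $\eta-\eta(1-e^{-v})/\sinh v=\eta\tanh(v/2)\le\eta v/2$.
2. If $s=-1$ and $\pi=\eta/\sinh v$, it is at most $-\eta+\eta(e^v-1)/\sinh v=\eta\tanh(v/2)\le\eta v/2$.
3. If $s=-1$ and $v=\eta n$, Hoeffding's lemma bounds it by $-\eta+v\pi+v^2/8\le\eta vn/8$.

Thus $q\Psi(G_{j-1})\le qv\mu=\eta\rho\mu$. Together with (7), this proves (2).

Lemma 1 with $\eta=\sqrt{L/(n\mu T)}$ gives regret at most $2\sqrt{n\mu TL}$, which is the stated bound.

For the limit, restrict labels and advice to $\{1,K\}$. This gives the binary experts game scaled by $n$. Its full information minimax regret, divided by $n\sqrt{TL/2}$, tends to $1$ as $T\to\infty$ and then $N\to\infty$ (Cesa-Bianchi et al., 1997). Since $\mathcal R^{\rm full}\le\mathcal R^{\rm bin}$, the limit follows. $\square$

### A.4 Proof of Theorem 2

Write $R=\mathcal R^{\rm full}(\ell^A,\mathcal H)$ and $B=\max_{x,h,h'}|h(x)-h'(x)|$. If $B=0$, both regrets are zero. Otherwise put $m=\lceil\log_2T\rceil$ and $r_i=B2^{-i}$ for $0\le i\le m$.

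Consider a complete binary tree whose nodes carry pairs $(x,\theta)\in\mathcal X\times\mathbb R$. A class *$r$-shatters* the tree if, for each path, some $h$ satisfies $\sigma(h(x)-\theta)\ge r/2$ at all nodes of that path. Here $\sigma=\pm1$ is the direction taken at the node. The *$r$-dimension* is the supremum of the depths of shattered trees, and is $-1$ for the empty class.

Let $d_i$ be the minimum of $T$ and the $r_i$-dimension of $\mathcal H$. Note that $d_i\ge1$.

**Step 1: A lower bound on $R$.** Split the rounds into $d_i$ blocks, each of length at least $T/(2d_i)$. Draw labels independently and uniformly from $\{1,K\}$, and let $\sigma_t=1$ for label $K$ and $\sigma_t=-1$ otherwise. In each block, present the current node of a shattered tree, then move in the direction of the majority sign.

The regret against $h$ is $\sum_t\sigma_t(h(x_t)-a_t)$. Both $\sigma_ta_t$ and $\sigma_t\theta_t$ have mean zero. Choose $h$ for the resulting path. A sum of $k$ random signs has expected absolute value at least $\sqrt{k/2}$, so
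$$r_i\sqrt{d_iT}\le4R. \tag{8}$$
In particular, $B\le4R$.

**Step 2: Experts that approximate from above.** For each level $i$ we construct at most $(3T^2)^{d_i}$ experts with the following property. For every $h$ and every sequence, one of them outputs a number in $[h(x_t),h(x_t)+2r_i]$ in all rounds.

Level $0$ has a single expert, which outputs $\min_hh(x_t)+B$.

For $i\ge1$, divide $[\min_hh(x_t),\min_hh(x_t)+B]$ into $2^i$ bins of length $r_i$. If $d_i=T$, use all sequences of upper ends of bins.

Otherwise, each expert maintains a class $V$, initially $\mathcal H$. Call a bin *full* if restricting $V$ to that bin at $x_t$ preserves its $r_i$-dimension. For nonempty $V$, distinct full bins are adjacent, since otherwise $V$ would shatter a deeper tree.

An expert is specified by at most $d_i$ rounds and a bin for each. In those rounds it outputs the upper end of the specified bin and restricts $V$ to it. In other rounds it outputs the upper end of the highest full bin, or of the last bin if none is full.

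For a given $h$, specify exactly the rounds in which its bin is not full. Each such round lowers the dimension, and $h$ stays in $V$, so there are at most $d_i$ of them. This expert has the required property. The number of experts is at most $(1+T2^i)^{d_i}\le(3T^2)^{d_i}$.

**Step 3: Reduction to a prior.** A *scenario* lists all expert outputs, the labels, the values $h(x_t)$ of a comparator, and an approximating expert $\xi_i$ for that comparator at each level. There are finitely many scenarios. There are also finitely many deterministic learners that use only expert outputs and feedback. By the minimax theorem, it suffices to bound the regret under an arbitrary known prior on scenarios.

Let $\Xi_i=(\xi_1,\dots,\xi_i)$. By (8), its entropy satisfies
$$T\,H(\Xi_i)\le\ln(3T^2)\sum_{k=1}^i\frac{16R^2}{r_k^2}\le\frac{64R^2\ln(3T^2)}{3r_i^2}. \tag{9}$$

**Step 4: One round.** Condition on everything seen before the prediction. Let $p$ be the law of $b=h(x_t)$, and define $j,\varepsilon,u,g$ as in Algorithm 2. If $\varepsilon\ge1/2$, replace $(u,g)$ by $(0,j-b)$. Extend both functions to the real line by their formulas. They are $1$-Lipschitz.

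Predict $j-1$ with probability $\varepsilon$ and $j$ otherwise. Since $\mathbb Eu(b)=0$ and $\mathbb Eg(b)=\varepsilon$, Proposition 1 bounds the conditional regret by
$$\operatorname{Cov}(u(b),s_j)-\operatorname{Cov}(g(b),s_{j-1}).$$

Let $b^i$ be the output of $\xi_i$, and set
$$U_i=u(b^i)-u(b^{i-1}),\qquad V_i=g(b^i)-g(b^{i-1}).$$
Both are functions of $\Xi_i$ and have absolute value at most $4r_i$. We claim that
$$\mathbb EU_i^2\le32r_i^2(1-\varepsilon),\qquad\mathbb EV_i^2\le32r_i^2\varepsilon.$$
Only the second bound for $\varepsilon<1/2$ needs an argument. If $b\ge j$, then $V_i=0$, because both approximations are at least $b$. If $b<j$, then $|V_i|\le4r_iw$ and $w\le\min\{1,g(b)\}$. Hence $V_i^2\le16r_i^2g(b)$, and the claim follows.

For a random sign $s$ and a function $F$ of $\Xi_i$, Pinsker's inequality and Cauchy–Schwarz give
$$|\operatorname{Cov}(F,s)|\le\sqrt{2\,\mathbb EF^2\,I(\Xi_i;s)},$$
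where $I(\cdot\,;\cdot)$ is mutual information. The information about $\Xi_i$ in this round's feedback is
$$J_{t,i}=(1-\varepsilon)I(\Xi_i;s_j)+\varepsilon I(\Xi_i;s_{j-1}).$$
The value $b^0$ is known, and $|b-b^m|\le2r_m$. Telescoping over the levels bounds the conditional regret by
$$4r_m+12\sum_{i=1}^mr_i\sqrt{J_{t,i}}.$$

**Step 5: Summation.** The chain rule gives $\sum_t\mathbb EJ_{t,i}\le H(\Xi_i)$. By Cauchy–Schwarz and (9), the total regret is at most
$$4B+12\sum_{i=1}^mr_i\sqrt{T\,H(\Xi_i)}\le\Big(16+56m\sqrt{\ln(3T^2)}\Big)R.\qquad\square$$

### A.5 Proof of Theorem 3

We first record two facts that are also used for Theorems 5 and 6. Call $1-\ell$ the *reward*. Let $\psi(x)=e^x-1-x$, so that $\psi(x)\le x^2$ for $x\le1$ and $\psi(x)\le x^2e^x$ for $x\ge0$.

**Proposition 2.** *If $F(b):=\mathbb EG(b)\ge1-\ell(b,y)$ for all $b$, then the left side of (2) is at most*
$$\mathbb E_pF-\mathbb E[1-\ell(a,y)]+\eta^{-1}\mathbb E\,\mathbb E_p\psi(\eta G).$$

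*Proof.* The inequality $\ln x\le x-1$ gives $\Psi(G)\le\mathbb E_pG+\eta^{-1}\mathbb E_p\psi(\eta G)$. Substitute this and the bound on $F$ into (2). $\square$

**Proposition 3.** *Suppose consecutive integers carry nonnegative weights of total $\lambda$. For every $\delta>0$, they can be partitioned into at most $2\lambda/\delta+1$ intervals, called cells, each of which is a singleton or has weight at most $\delta$.*

*Proof.* Start from singletons, and merge adjacent cells whenever their union has weight at most $\delta$. At the end, every adjacent pair has weight greater than $\delta$. $\square$

To *probe $k$* means to predict $k$ and read $z_k$. If $k\notin[K]$, then $z_k$ is already known and any label may be predicted. Each probe below is a separate random event, even when two probes use the same label.

**Proof of Theorem 3.** Put $c_k(b)=\ell(b,k)-\ell(b,k+1)$. Then
$$1-\ell(b,y)=1-\ell(b,1)+\sum_{k=1}^{K-1}c_k(b)z_k,\qquad\sum_k|c_k(b)|\le2.$$

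Let $\delta=(L/T)^{1/4}$ and $\eta=\delta^3$. We may assume $\delta\le1/85$, since regret never exceeds $T$. Partition $[K-1]$ into at most $5/\delta$ cells, using the weights $\mathbb E_p|c_k|$. Let $A_C(b)$ and $B_C(b)$ be the sums of the positive and negative parts of $c_k(b)$ over a cell $C$.

Probe each end of each cell with probability $\gamma=\delta^2/10$. Otherwise sample from $p$. The total probability of probing is at most $\delta$.

Let $G(b)=1-\ell(b,1)$, with the following additions. After the lower probe of $C$, add $A_C(b)z_{\min C}/\gamma$. After its upper probe, add $-B_C(b)z_{\max C}/\gamma$.

For $k\in C$ we have $z_{\max C}\le z_k\le z_{\min C}$, so $F$ dominates the reward. The two end values differ for at most one cell, which is not a singleton. The excess of $F$ therefore has mean at most $\delta$ under $p$.

Moreover, $\eta G\le\eta(1+2/\gamma)\le1$ and $\eta\,\mathbb EG(b)^2\le\eta(2+8/\gamma)\le82\delta$. Proposition 2 gives $c=84\delta$. The regret is at most $L/\delta^3+84\delta T=85\,T^{3/4}L^{1/4}$.

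For the second bound, take $\delta=(KL/T)^{1/3}$, which we may assume is at most $1/20$. Use singleton cells, $\gamma=\delta/(2K)$ and $\eta=\delta^2/K$. Now $F$ equals the reward, $\eta G\le1$ and $\eta(2+8/\gamma)\le18\delta$. Thus $c=19\delta$, and the regret is at most $20\delta T$. $\square$

### A.6 Proof of Theorem 4

The upper bound is Theorem 3.

For the lower bound, let $D(y)=\ell(K,y)-\ell(K-1,y)$. Then $D(K-1)=\varphi(1)=-D(K)$. Since $\varphi$ is not linear, some $y_0\le K-2$ has $D(y_0)\ne\varphi(1)$.

Under the uniform distribution on $\{K-1,K\}$, these two predictions cost $\varphi(1)/2$ and all others cost at least $\varphi(1)$. By continuity, there is a distribution $\nu$ with support $\{y_0,K-1,K\}$ under which $K-1$ and $K$ are tied and are the only optimal predictions.

Move a small mass $\varepsilon$ between $y_0$ and $K-1$. One direction makes $K-1$ optimal and the other makes $K$ optimal. Call the resulting distributions $\nu_{K-1}$ and $\nu_K$, and let $p$ be uniform on $\{K-1,K\}$.

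The mass of $K$ is unchanged. Thus the predictions $K-1$ and $K$ have $I=0$ and $\Delta=\Omega(\varepsilon)$. All other predictions have $\Delta=\Omega(1)$ and $I=\mathcal O(\varepsilon^2)$. Lemma 2 applies with $\alpha\asymp\varepsilon$ and $\beta\asymp\varepsilon^{-2}$. Taking $\varepsilon$ to be a small multiple of $(L/T)^{1/3}$ proves the bound.

For the zero-one loss, take $y_0=K-2$, $\nu=(1/5,2/5,2/5)$ and $\varepsilon=(L/T)^{1/3}/10$. Then $\alpha=\varepsilon/2$ and $\beta=1/(40\varepsilon^2)$ are valid, so the constants are absolute for all $K\ge3$. $\square$

### A.7 Proof of Theorem 5

**Upper bound.** The second term comes from Theorem 3.

For the first, put $D=2r+1$, $\delta=(DL/T)^{1/3}$ and $\eta=\delta^2/D$. We may assume $\delta\le1/12$. Partition $[K]$ into at most $3/\delta$ cells using the weights $p$.

For each cell $C$, probe each of $\min C-r-1$ and $\max C+r$ with probability
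$$\gamma_C=\eta+\tfrac14\min\{p(C),\delta/D\}.$$
Separately, predict each $k\in C$ with probability
$$p(k)\Big(1-6\delta-\tfrac12\min\Big\{1,\frac{\delta}{Dp(C)}\Big\}\Big).$$
These probabilities are nonnegative and sum to at most $1-6\delta+6\eta/\delta\le1$. Assign the remainder to any label.

After the lower probe of $C$, let $G=z_{\min C-r-1}/\gamma_C$ on $C$. After its upper probe, let $G=-z_{\max C+r}/\gamma_C$ on $C$. All other values of $G$ are zero. Then $F(b)$ indicates whether the cell of $b$ meets the window $[y-r,y+r]$, so $F$ dominates the reward.

There are three contributions to Proposition 2.

1. At most two cells meet the window without lying inside it, and neither is a singleton. The excess of $F$ has mean at most $2\delta$.
2. The window contains at most $D$ labels. Sampling by our rule in place of $p$ loses reward at most $6\delta+\delta/2$.
3. Since $\eta G\le1$, the last term is at most
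$$\eta\sum_C\frac{2p(C)}{\gamma_C}\le8\eta\sum_C\Big(1+\frac{Dp(C)}\delta\Big)\le32\delta.$$

Thus $c=41\delta$ is valid, and the regret is at most $42D^{1/3}T^{2/3}L^{1/3}$.

**Lower bound.** The case $r=0$ was proved in A.6. For $r\ge1$, set
$$m=\min\{r+1,\ 1+\lfloor(T/L)^{1/4}\rfloor\},\qquad\varepsilon=\tfrac1{60}(mL/T)^{1/3}.$$
Then $m\ge2$ and $\varepsilon\le1/(20m)$.

Since $K\ge3r+3$, we may shift the scale so that it contains $-r-1,\dots,r+m$. Define $\nu$ as follows.

- The labels $m-r$ and $r+1$ have mass $2/5$ each.
- The labels $-r,\dots,m-r-1$ and $r+2,\dots,r+m$ have mass $1/(20m)$ each.
- The label $-r-1$ has the remaining mass, which is at least $1/10$.

The predictions $1,\dots,m$ have equal expected reward, at least $4/5$. Every other prediction misses one of the two large atoms and has reward at most $3/5$.

Let $p$ be uniform on $[m]$. Obtain $\nu_b$ by moving mass $\varepsilon$ from $b-r-1$ to $b-r$. This raises the reward of $b$ by $\varepsilon$, leaves the other rewards in $[m]$ unchanged, and does not reduce the large atoms.

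The feedback distribution changes only for $a=b-r-1\le0$. For this prediction, $\nu(y\le a)\in[1/10,1/5]$. The $\chi^2$ bound on relative entropy gives $\mathrm{kl}(a,b)\le12\varepsilon^2$.

Therefore predictions in $[m]$ have $\Delta\ge\varepsilon/2$ and $I=0$. All others have $\Delta\ge1/5$ and $I\le12\varepsilon^2/m$. Lemma 2, with $\alpha=\varepsilon/2$ and $\beta=m/(60\varepsilon^2)$, gives $\Omega(m^{1/3}T^{2/3}L^{1/3})$. By the choice of $m$, this is the claimed rate. $\square$

### A.8 Proof of Theorem 6

**Upper bound.** The second term follows from the upper bound in A.7, which holds for every $K$.

For the first, put $\kappa=\sqrt{K/\ln K}$ and note that $\kappa\ge K^{1/4}$. Set $\delta=8\eta\kappa$. We show that the regret is at most $L/\eta+34\eta\kappa T$. This is trivial if $\delta>1/2$, so assume $\delta\le1/2$.

Call a label $k$ *light* if $p(k)<8\eta/\ln K$, and *heavy* otherwise. Each light label has mass at most $\delta$, and the total light mass is $\lambda\le8\eta\kappa^2$. Apply Proposition 3, counting only light mass. This gives at most $2\lambda/\delta+1$ cells, each of light mass at most $\delta$.

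The rule is as follows.

- Predict each heavy label $k$ with probability $q_k=(1-\delta)p(k)$, and then set $G(k)=\mathbb I[y=k]/q_k$.
- For each cell $C$, probe each of $\min C-1$ and $\max C$ with probability $\eta\kappa$. On the light labels of $C$, set $G=z_{\min C-1}/(\eta\kappa)$ or $G=-z_{\max C}/(\eta\kappa)$, respectively.

All other values of $G$ are zero. The probabilities sum to at most $(1-\delta)(1-\lambda)+\lambda/2+\delta/4\le1$. Assign the remainder to any label.

We have $F(b)=\mathbb I[y=b]$ for heavy $b$, and $F(b)=\mathbb I[y\in C]$ for light $b\in C$. Hence $F$ dominates the reward, and
$$\mathbb E_pF-\Pr(a=y)\le2\delta=16\eta\kappa.$$

Now consider the last term of Proposition 2. After a probe, $|\eta G|\le1/\kappa\le1$, so the probes contribute at most $2\lambda/\kappa\le16\eta\kappa$. Among heavy labels, only $y$ can contribute. Since $\eta/q_y\le(\ln K)/4$, its contribution is
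$$\frac{q_y\,p(y)}\eta\,\psi\Big(\frac\eta{q_y}\Big)\le2\eta K^{1/4}\le2\eta\kappa.$$
Thus $c=34\eta\kappa$. Optimizing $\eta$ gives regret at most $12\sqrt{\kappa TL}$.

**Lower bound.** First let $K\le12$. Take $p$ and $\nu$ uniform on two labels, and let $\nu_b$ raise the mass of $b$ by $\varepsilon=\frac12\sqrt{L/T}$. Lemma 2, with $\alpha=\varepsilon$ and $\beta=1/(4\varepsilon)$, gives $\Omega(\sqrt{TL})$.

Now let $K\ge13$. For an integer $m\ge1$, put $W=\lceil4m\ln(em)\rceil$. Choose the largest $m$ with $3mW+1\le K$ and $m^3\le T/L$. Then
$$m\asymp\min\{\kappa,(T/L)^{1/3}\},\qquad 4\le W\le5m^2,\qquad 1+\ln W\le3\ln(em).$$

Divide the first $3mW$ labels into $3m$ consecutive blocks of size $W$, and call label $K$ the *default*. Put $\omega=1/(3m+1/2)$. The reference $\nu$ spreads mass $\omega$ uniformly over each block and gives mass $\omega/2$ to the default.

Let $\rho=\sqrt{m^3L/T}\le1$. Under $p$, the label $b$ is the default with probability $1-\rho$, and then $\nu_b=\nu$. Otherwise, $b$ is uniform over the middle $m$ blocks, and $\nu_b$ moves the whole mass of its block to $b$.

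In both cases $b$ is optimal under $\nu_b$. The support of $p$ has size at most $5m^3+1\le6T$, and the average of the $\nu_b$ is $\nu$.

The default prediction has $\Delta=\rho\omega/2$ and $I=0$. Every other prediction has $\Delta\ge\omega/2-\omega/W\ge\omega/4$.

The feedback to $a$ changes only when $a$ and $b$ lie in the same middle block. In that case, the events $y<a$ and $y>a$ each have reference probability at least $m\omega>1/4$, and their probabilities change by at most $\omega$.

- If $a\ne b$, the $\chi^2$ bound gives $\mathrm{kl}(a,b)\le8\omega^2+\omega/W$.
- If $a=b$, neither event gains mass, so $\mathrm{kl}(a,b)\le\omega\ln W$.

Both bounds are at most one. Averaging over $b$ gives
$$I(a)\le\frac{\rho\omega}m\Big(8\omega+\frac{1+\ln W}W\Big)\le\frac{4\rho\omega}{m^2}.$$
Lemma 2 applies with $\alpha=\rho/(14m)$ and $\beta=m^2/(16\rho)$. It gives regret $\Omega(\sqrt{mTL})$, as required. $\square$

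### A.9 Proof of Corollary 1

Let $d$ be the minimum of $T$ and the multiclass Littlestone dimension of $\mathcal H$. We use two results of Daniely et al. (2015). First, $\mathcal R^{\rm full}(\ell_0,\mathcal H)=\Omega(\sqrt{dT})$. Second, there is a set of at most $(1+KT)^d$ experts such that, on every sequence of length $T$, each $h\in\mathcal H$ agrees with one of them.

If $d=0$, both regrets vanish. Otherwise, the upper bound of Theorem 6 applied to these experts proves the first claim.

For the second, take the coordinate functions on $\mathcal X=[K]^N$. Choose $T$ and $N$ satisfying (1) with $T/L\ge K^{3/2}$. Theorem 6 gives $\mathcal R^{\rm ter}=\Omega((K/\ln K)^{1/4}\sqrt{TL})$, while exponential weights gives $\mathcal R^{\rm full}\le\sqrt{TL/2}$. $\square$
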